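# Meeting at the Midpoint: A Short Proof That Denoising Organizes Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising encourages a text autoencoder to give similar sentences nearby latent codes. Shen, Mueller, Barzilay and Jaakkola (2020) made this precise for Lipschitz decoders through a preference theorem for four sentences and an upper bound for clustered data, each with its own proof. We derive both from one inequality. Two decoder distributions each contain a fixed fraction of the distribution decoded at the midpoint of their codes, so they cannot concentrate on disjoint clusters. Concavity of the logarithm and averaging then give the upper bounds, with no optimization problem to solve. The simpler argument also proves more: it removes both numerical restrictions from the four-point theorem and tightens the cluster bound.

## 1 Introduction

Editing text through latent vectors requires a latent space whose geometry reflects the data. Shen et al. (2020) observed that reconstruction alone gives no reason to expect this, since relabeling the decoder's outputs makes every assignment of sentences to codes equally good. Their main theoretical result is that denoising breaks this tie. It has two parts. For two pairs of similar sentences, the best encoders keep each pair together (their Theorem 2). For any number of equal clusters, the objective is bounded in terms of the latent distances between clusters (their Theorem 3).

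The original proofs treat the two parts separately. The cluster proof symmetrizes the decoder within clusters, argues that this preserves the Lipschitz condition and improves the objective, and then solves a constrained problem in two variables. The four-point proof uses another chain of estimates and another maximization, and it needs two extra hypotheses to absorb the resulting loss.

In this work, we replace those steps with a single lemma that applies directly to every decoder. The cluster bound is the average of the lemma over all pairs of sentences from different clusters. The four-point theorem is its average over two pairs, compared with one explicit decoder. We prove both statements in full and use no earlier result about autoencoders.

## 2 Related Work

**Denoising.** Denoising autoencoders are due to Vincent et al. (2008), and Creswell and Bharath (2018) combined them with adversarial training. Shen et al. (2020) studied this model for text, and Narasimhan et al. (2022) examined whether the resulting neighborhoods reflect meaning. The original proofs are the only earlier proofs of the two theorems that we know. We retain three ideas from Shen et al.: relabeling sentences, averaging over pairs, and comparing an upper bound for bad encoders with a construction for good ones.

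**Differential Privacy.** The Lipschitz condition on the decoder is the same as geo-indistinguishability (Andrés et al., 2013), and our tools are familiar in that field. Comparing several distributions with one reference distribution is the idea behind packing bounds (Hardt and Talwar, 2010). The constant in our midpoint estimate is the one attained by the Laplace mechanism (Chatzikokolakis et al., 2020, Proposition 3). Our explicit decoder applies that mechanism (Dwork et al., 2006) to a distance and thresholds the result, as in Dwork and Lei (2009). D'Oliveira et al. (2021) study related binary mechanisms on graphs. Our contribution is the short route from these elementary ideas to the two denoising theorems.

## 3 Methods

We use the model of Shen et al. Fix distinct sentences $x_1,\dots,x_n$ in a finite set $\mathcal X$ and codes $z_1,\dots,z_n\in\mathbb R^d$. An encoder $E$ is a bijection from these sentences to these codes. Write $r_{ij}=\|E(x_i)-E(x_j)\|$.

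**Decoders.** A decoder $G$ assigns a distribution $p_G(\cdot|z)$ on $\mathcal X$ to each $z\in\mathbb R^d$. For $L>0$, the class $\mathcal G_L$ consists of all decoders whose log-probabilities are $L$-Lipschitz in $z$, that is,

$$
p_G(x|u)\ \ge\ e^{-L\|u-v\|}\,p_G(x|v)\qquad\text{for all }x\in\mathcal X,\ u,v\in\mathbb R^d. \tag{1}
$$

As in the original proofs, zero probabilities are allowed. Forbidding them would change no supremum below, because mixing in an arbitrarily small amount of the uniform distribution preserves (1).

**Denoising Objective.** The sentences form clusters of size $K$, and $S_i$ is the cluster index of $x_i$. The perturbation $C$ resamples a sentence uniformly from its cluster: $p_C(x_j|x_i)=1/K$ if $S_i=S_j$, and $0$ otherwise. Define the *score* of $x_j$ as the mean log-probability that its code gives to the members of its cluster:

$$
s_j=\frac1K\sum_{i:\,S_i=S_j}\log p_G(x_i|E(x_j)).
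$$

The denoising objective is then the mean score:

$$
J(E,G)=\frac1n\sum_{i,j}p_C(x_j|x_i)\log p_G(x_i|E(x_j))=\frac1n\sum_j s_j. \tag{2}
$$

The *value* of an encoder is $V(E)=\sup_{G\in\mathcal G_L}J(E,G)$.

## 4 Latent Space Geometry

### 4.1 A Toy Example

Take $L=1$ and encode two sentences at $0$ and $2$ on the real line. At the midpoint $1$, every output is wrong for at least one of the two sentences, so the two error probabilities there add up to at least $1$. Moving from the midpoint to either code can shrink a probability by a factor of at most $e$. The error probabilities at the codes therefore add up to at least $1/e$, whatever the decoder. The general argument is the same, with clusters in place of sentences.

### 4.2 Theoretical Analysis

Let $\sigma(t)=1/(1+e^{-t})$, and let $F$ be the Laplace distribution function:

$$
F(t)=\begin{cases}\tfrac12e^{t}, & t\le 0,\\[2pt] 1-\tfrac12e^{-t}, & t\ge 0.\end{cases}
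$$

The following lemma says that two sentences from different clusters cannot both score well when their codes are close. Proofs appear in Appendices A–C, and the theorems are numbered to match those of Shen et al.

**Lemma 1.** *For every encoder $E$, every $G\in\mathcal G_L$ and all $i,j$ with $S_i\ne S_j$,*

$$
\frac{s_i+s_j}{2}\ \le\ \log F(Lr_{ij}/2)-\log K .
$$

We first apply it to four sentences. Shen et al. specify the two similar pairs through a metric on $\mathcal X$. The metric serves only to define $C$, which is exactly the perturbation of Section 3 with clusters $\{x_1,x_2\}$ and $\{x_3,x_4\}$. Call an encoder *aligned* if it sends these clusters onto $\{z_1,z_2\}$ and $\{z_3,z_4\}$, in either order.

**Theorem 2.** *In this four-sentence setting, let $0<\delta<\zeta$. Assume that $\|z_1-z_2\|$ and $\|z_3-z_4\|$ are less than $\delta$, and that the other four distances between codes exceed $\zeta$. Then all aligned encoders have the same value. If $E$ is aligned and $E'$ is not, then*

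$$
V(E')\ \le\ \log\frac{F(L\delta/2)}{2}\ <\ \log\frac{F(L\zeta/2)}{2}\ \le\ V(E).
$$

Thus the optimal encoders are exactly those that keep similar sentences together. The original theorem also requires

$$
L\delta<2\log\sigma(L\zeta)+\log 2\qquad\text{and}\qquad L\zeta>\log\frac1{\sqrt2-1},
$$

which force $L\delta<\log2$ however far apart the two pairs lie. Neither condition is needed here.

We next allow any number of clusters. Sums over $S_i\ne S_j$ run over ordered pairs $(i,j)$.

**Theorem 3.** *Every encoder $E$ satisfies*

$$
V(E)\ \le\ \frac1{n^2}\sum_{S_i\ne S_j}\log\sigma(Lr_{ij})-\log K. \tag{3}
$$

*If there are at least two clusters, it satisfies the stronger bound*

$$
V(E)\ \le\ \frac1{n(n-K)}\sum_{S_i\ne S_j}\log F(Lr_{ij}/2)-\log K. \tag{4}
$$

Inequality (3) is the bound of Shen et al. The term $-\log K$ is the cost of not knowing which member of a cluster was perturbed. The sum is the cost of placing different clusters near each other.

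## 5 Conclusion

The preference theorem and the cluster bound have a common cause: nearby codes share the probability mass decoded between them. Measuring this overlap at the midpoint proves both results without identifying or modifying an optimal decoder. Like the original theorems, ours concern optimal objective values under perturbations that are uniform within clusters. They do not address whether training reaches those values.

---

# Supplementary Material

## A Proof of Lemma 1

Let $A,B$ be the clusters of $x_i,x_j$, and let $u=E(x_i)$ and $v=E(x_j)$. Put $m=(u+v)/2$ and $c=e^{-Lr_{ij}/2}$. Since $A$ and $B$ are disjoint, their complements cover $\mathcal X$, and (1) gives

$$
p_G(A^{\mathsf c}|u)+p_G(B^{\mathsf c}|v)\ \ge\ c\,\big[p_G(A^{\mathsf c}|m)+p_G(B^{\mathsf c}|m)\big]\ \ge\ c .
$$

So the $2K$ numbers $p_G(x|u)$ for $x\in A$ and $p_G(x|v)$ for $x\in B$ have mean at most $(2-c)/(2K)=F(Lr_{ij}/2)/K$. The mean of their logarithms is $(s_i+s_j)/2$, and by concavity it is at most the logarithm of their mean. ∎

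## B Proof of Theorem 2

If $E'$ is not aligned, then $z_1,z_2$ encode sentences from different clusters, and so do $z_3,z_4$. Averaging Lemma 1 over these two pairs gives the first inequality. The second holds because $F$ is strictly increasing.

Any two aligned encoders differ by a permutation of the sentences that sends clusters to clusters. Relabeling the decoder's outputs accordingly preserves (1) and (2), so the two encoders have equal values. We may therefore take $E(x_i)=z_i$. Define

$$
h(z)=L\Big(\frac\zeta2-\min\{\|z-z_1\|,\|z-z_2\|\}\Big),
$$

$$
p_G(x_1|z)=p_G(x_2|z)=\tfrac12F(h(z)),\qquad p_G(x_3|z)=p_G(x_4|z)=\tfrac12F(-h(z)).
$$

These probabilities sum to $1$ because $F(t)+F(-t)=1$. The function $h$ is $L$-Lipschitz, and $\log F$ is $1$-Lipschitz because $0<F'(t)=\frac12e^{-|t|}\le F(t)$. Hence $G\in\mathcal G_L$. We have $h=L\zeta/2$ at $z_1,z_2$ and $-h>L\zeta/2$ at $z_3,z_4$. Every score is thus at least $\log(F(L\zeta/2)/2)$, which gives the third inequality. ∎

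## C Proof of Theorem 3

Suppose there are at least two clusters. Every index appears equally often among the $n(n-K)$ ordered pairs with $S_i\ne S_j$. Averaging Lemma 1 over these pairs therefore puts $J(E,G)$ on the left, which proves (4). For $t\ge0$, the inequality $2e^{t/2}\le1+e^t$ gives

$$
F(t/2)=1-\frac1{2e^{t/2}}\ \le\ 1-\frac1{1+e^t}=\sigma(t).
$$

Since $\log\sigma<0$ and $n(n-K)\le n^2$, (4) implies (3).

With a single cluster, (3) reads $V(E)\le-\log K$. This holds by concavity, as each score is the mean logarithm of $K$ numbers with sum at most $1$. ∎

## D The Domain of the Decoder

This appendix is not used in the proofs above. It explains why our decoder differs from the original one.

Shen et al. impose (1) on all of $\mathbb R^d$, as we do, but their four-point proof specifies a decoder only at the four codes. It gives probability $\sigma(L\zeta)/2$ to each sentence of the correct cluster and $\sigma(-L\zeta)/2$ to each of the other two. This table need not extend to a member of $\mathcal G_L$.

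For example, take $L=1$, $\delta=0.2$, $\zeta=2$ and $(z_1,\dots,z_4)=(0,\,0.1,\,2.2,\,2.3)$, which satisfy their hypotheses. With $E(x_i)=z_i$, the table scores $\log(\sigma(2)/2)>\log0.44$. Lemma 1 for the pairs $(1,3)$ and $(2,4)$ gives $V(E)\le\log(F(1.1)/2)<\log0.42$. The general extension theorem of Borgs et al. (2018) supplies an extension only with constant $2L$. Appendix B avoids the issue by defining the decoder everywhere.

Both original conclusions also hold if (1) is imposed only at the codes. In the notation of Appendix A, (1) rearranges to

$$
p_G(x|u)\le\sigma(Lr_{ij})\,\big[p_G(x|u)+p_G(x|v)\big],
$$

a form noted by Oya et al. (2017, Lemma 3.1). Summing this over $A$, and the same inequality with $u,v$ exchanged over $B$, gives $p_G(A|u)+p_G(B|v)\le2\sigma(Lr_{ij})$. Lemma 1 then holds with $\sigma(Lr_{ij})$ in place of $F(Lr_{ij}/2)$. The same averages yield (3) and $V(E')\le\log(\sigma(L\delta)/2)$. The table above is now admissible, since its probabilities agree within each close pair of codes and have ratio $e^{\pm L\zeta}$ across the pairs. It scores $\log(\sigma(L\zeta)/2)$, so aligned encoders again win strictly whenever $\delta<\zeta$.
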